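# State Estimation with Integer-Valued Exogenous Inputs: How Much of the Cramér–Rao Privacy Guarantee Survives?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Wang, Zhao and Zhang protect the exogenous inputs of a linear system by perturbing the state estimate until the Cramér–Rao lower bound (CRLB) on the inputs reaches a level $\gamma$. The CRLB presupposes real inputs, whereas their motivating input, building occupancy, is an integer. This paper studies what survives against an adversary who knows this. First, for an additive Gaussian mechanism with Fisher information $\mathcal I>0$, the minimax mean square error over integer inputs is approximated by a constrained CRLB. The constraint is the range of the integer matrix $U$ that minimizes $\det(U^{\mathrm T}\mathcal IU)$, and the error bound has an absolute constant. Then, in steady state with a nonsingular spectrum, $U$ is reduced to one integer polynomial matrix. Finally, a sharp threshold is proved for the algorithm of Guo et al. on almost every square, fully measured, contractive system with $p\ge2$ inputs and background noise of size $\varepsilon\to0$. Let $\gamma=\varepsilon^{-2\kappa}$. An adversary who stores $m$ estimates recovers the current input exactly, with high probability, if $0<\kappa<p-1-p/m$. Its minimax error is $(1-o(1))\gamma$ if $\kappa>p-1-p/m$.

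## I. Introduction

Buildings, vehicles and power meters report state estimates to parties that should not learn what drives the state. A common defense is random noise, calibrated by differential privacy [2] or by Fisher information [3]. Guo et al. [1] brought the second approach to real-time estimation. They perturb the unbiased minimum-variance estimate of [4] so that the trace of the CRLB of the latest input is at least $\gamma$.

The CRLB requires the input to range over an open set. However, the application behind [1] is a head count, which every adversary knows to be an integer. We ask how much of the certified mean square error (MSE) is left once this knowledge is used.

Integer parameters have a long history. Hammersley [5] showed that an integer mean can be estimated far below the CRLB, and two-point bounds of his type were applied to the privacy of change times in [6]. Satellite positioning led to integer least squares [7] and to the best integer equivariant estimator [8], whose error is an integral of ratios of lattice sums. Work on modulo converters gives sufficient conditions for removing Gaussian noise from integers, based on its one-step prediction covariance [9], [10] or on a spiked covariance [11]. Conversely, the smoothing parameter [12] and the reverse Minkowski theorem [13], [14] give conditions under which a lattice behaves like a continuum. Smoothing needs a margin that grows with the dimension, which here is the time horizon. To our knowledge, no earlier result determines from both sides, uniformly in the horizon, which part of the CRLB survives.

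Three difficulties arise. First, the adversary may decode some combinations of the inputs and not others. Second, these combinations may involve inputs at different times. Third, the noise of [1] lies near a highly structured subspace, to which estimates for random subspaces do not apply. Our contributions are as follows.

- The minimax error is approximated from both sides by a constrained CRLB, with an absolute constant (Theorem 1). Time-varying systems and temporally correlated Gaussian noise are allowed.
- In steady state with a nonsingular spectrum, a frequency-domain formula is obtained (Theorem 2). Its remainder depends on only $p$ critical noise levels, where $p$ is the number of inputs.
- For Algorithm 1 of [1] on generic square systems with small background noise, the exponent at which protection begins is found for every memory length (Theorem 3). A simple repair is also given (Proposition 1).

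Section II states the problem. Section III proves the two general formulas, and Section IV proves the threshold. Section V contains examples, and Section VI concludes.

*Notations.* $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Euclidean or spectral, Frobenius and nuclear norms. $X\asymp Y$ means $c_1Y\le X\le c_2Y$ for positive constants. A lattice $\Lambda$ has covolume $\det\Lambda$ and dual $\Lambda^*$ within its span, and $\det\{0\}=1$. A sublattice $\Lambda'$ is primitive if $\Lambda'=\Lambda\cap\operatorname{span}\Lambda'$. In that case $\Lambda/\Lambda'$ is the projection of $\Lambda$ orthogonally to $\Lambda'$.

## II. Problem formulation

As in [1], the system is
$$x_k=F_{k-1}x_{k-1}+G_{k-1}d_{k-1}+w_{k-1},\qquad y_k=H_kx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^{n_x}$ and $y_k\in\mathbb R^{n_y}$. The Gaussian initial state and the noises $w_k\sim\mathcal N(0,Q_k)$, $v_k\sim\mathcal N(0,R_k)$ are independent. The inputs are deterministic and unknown, and here $d_k\in\mathbb Z^p$.

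**Assumption 1.** $H_kG_{k-1}$ has rank $p$ for all $k$.

The released estimate is $\hat x_k=\hat x_k^{\rm umv}+\alpha_k$, where $\hat x_k^{\rm umv}$ is the estimate of [4]. The sequence $\{\alpha_k\}$ is zero-mean, nondegenerate Gaussian, and independent of (1). The adversary knows all system matrices and covariances.

We measure privacy by
$$\mathcal R_k^{(m)}=\inf\sup\,\mathbb E\|\hat d_{k-1}-d_{k-1}\|^2,\qquad \bar{\mathcal R}_k=\inf\sup\,\frac1k\sum_{j<k}\mathbb E\|\hat d_j-d_j\|^2 .$$
The suprema are over integer input sequences. The first infimum is over functions of $\hat x_{k-m+1},\dots,\hat x_k$, which is the adversary of [1]. The second is over functions of the whole record $\hat x_0,\dots,\hat x_k$.

**Remark 1.** A known bound on the inputs can only help the adversary. Our attacks remain valid under such a bound, while our lower bounds concern an unrestricted range.

### A. Privacy issue

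**Example 1 (Two rooms).** Run Algorithm 1 of [1] with $\gamma=10$, $m=2$ and noise floor $\sigma=10^{-4}$ on
$$F=0.75I,\quad G=\begin{pmatrix}2&1\\1&3\end{pmatrix},\quad H=I,\quad Q=R=10^{-4}I .$$
By Section IV-A, the error $\eta$ of $\check d=G^{-1}(\hat x_k-F\hat x_{k-1})$ has covariance at most $10uu^{\mathrm T}+4.125\cdot10^{-4}G^{-2}$. Here $u$ is the unit vector along $((1+\sqrt5)/2,\,-1)^{\mathrm T}$.

The matrix $V=\begin{pmatrix}8&13\\13&21\end{pmatrix}$ has determinant $-1$, and the entries of $V\eta$ have variances below $0.016$ and $0.0226$. Hence the integer-forcing estimate $V^{-1}\operatorname{round}(V\check d)$, of the kind used in [9], returns both head counts exactly with probability above $0.999$. The certified MSE is $10$.

This does not contradict [1], since the estimate is unbiased at integer inputs but not at all real ones.

### B. Minimax error for integer inputs

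The whole record is $\mathcal N(Ld+\text{const},P)$, where $d\in\mathbb Z^N$ stacks the inputs and $N=kp$. Since $\mathbb E[\hat x_j-F_{j-1}\hat x_{j-1}]=G_{j-1}d_{j-1}$, the Fisher information $\mathcal I_k=L^{\mathrm T}P^{-1}L$ is positive definite.

In any such model with information $\mathcal I>0$, the weighted least squares estimate $\check d=d+\eta$, with $\eta\sim\mathcal N(0,\mathcal I^{-1})$, is sufficient. Put
$$M=\mathbb E\operatorname{Cov}(\eta\mid\eta\bmod\mathbb Z^N).$$
This is the error covariance of the estimator of [8]. The next lemma is a standard Hunt–Stein argument.

**Lemma 1.** For any matrix $B$, the minimax MSE for $Bd$ over $d\in\mathbb Z^N$ is $\operatorname{tr}(BMB^{\mathrm T})$. In particular, $\bar{\mathcal R}_k=\operatorname{tr}M/k$.

*Proof.* Since $\check d\equiv\eta \pmod{\mathbb Z^N}$, the adversary can compute $B(\check d-\mathbb E[\eta\mid\eta\bmod\mathbb Z^N])$, which has the stated risk.

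Conversely, let $\phi$ be the density of $\eta$. For an integer $t\geq 1$, define the periodic function
$$\psi_t(y)=\min_a\sum_{d\in\mathbb Z^N:\,\|y-d\|_\infty\le t}\phi(y-d)\|a-Bd\|^2 .$$
Average the risk of any estimator over $d\in\{0,\dots,n\}^N$, and keep only observations in $[t,n-t)^N$. The average is at least $\big(\frac{n-2t}{n+1}\big)^N\int_{[0,1)^N}\psi_t$. Let $n\to\infty$ and then $t\to\infty$. The integral increases to $\operatorname{tr}(BMB^{\mathrm T})$. $\square$

## III. Privacy level of integer inputs via constrained CRLB

### A. Finite horizon

For $U\in\mathbb Z^{N\times r}$ of rank $r$, define
$$g(U)=\log\det(U^{\mathrm T}\mathcal IU),\qquad C_U=U(U^{\mathrm T}\mathcal IU)^{-1}U^{\mathrm T}.$$
Both are zero when $r=0$. The matrix $C_U$ is the constrained CRLB [17] of an adversary who is told $d$ modulo the real range of $U$.

Let $a_r$ be the minimum of $g$ over matrices with $r$ columns. Define the *levels* $\nu_1\le\dots\le\nu_N$ by letting $\log\nu_j$ be the slope on $[j-1,j]$ of the lower convex envelope of the points $(r,a_r)$. Then
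$$f(t):=\min_{r,U}\,[g(U)-r\log t]=\sum_j\min\{0,\log(\nu_j/t)\}.\tag{2}$$
Put $\Delta=\sum_j\min\{\nu_j,1/\nu_j\}$.

**Theorem 1.** There is an absolute constant $c$ such that, for all $N$, $\mathcal I>0$ and $U$,
$$\big\|\mathcal I^{1/2}(M-C_U)\mathcal I^{1/2}\big\|_*\le c\Delta+g(U)-f(1).\tag{3}$$
In particular, if $U$ minimizes $\det(U^{\mathrm T}\mathcal I_kU)$ over all numbers of columns, then
$$\Big|\bar{\mathcal R}_k-\frac1k\operatorname{tr}C_U\Big|\le c\,\|\mathcal I_k^{-1}\|\,\frac{\Delta}{k}.$$

Thus the noise in the range of the minimizer protects, and the rest can be removed.

**Remark 2.** Some remainder is unavoidable near $\nu_j=1$, because $M$ is continuous in $\mathcal I$ while the minimizer jumps. Replacing $\mathcal I$ by $\mathcal I/t$ divides the levels by $t$, so $\int_0^\infty\Delta(t)\,dt/t=2N$. Hence $\Delta(t)\le\delta N$ outside a set of values of $\log t$ of measure at most $2/\delta$, for every system and horizon.

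The proof uses two lemmas. Let $q(\Lambda)$ be the mean squared norm of a uniform point in the Voronoi cell of $\Lambda$. A lattice is *stable* if it has covolume $1$ and no sublattice has smaller covolume.

**Lemma 2 (Lattice facts).**

(a) Sublattices of a lattice satisfy $\det(\Gamma\cap\Gamma')\det(\Gamma+\Gamma')\le\det\Gamma\det\Gamma'$.

(b) The vertices of the envelope are attained by a chain of primitive sublattices of $\mathcal I^{1/2}\mathbb Z^N$. The quotient belonging to an edge of slope $\log\nu$ is $\sqrt\nu$ times a stable lattice. Duals of stable lattices are stable.

(c) Every stable $\Gamma$ satisfies $q(\Gamma)\le c_0\operatorname{rank}\Gamma$, with $c_0$ absolute.

(d) If $\Lambda'$ is primitive, then $q(\Lambda)\le q(\Lambda')+q(\Lambda/\Lambda')$. If $b_1,\dots,b_N\in\Lambda$ form a basis of $\operatorname{span}\Lambda$, then $q(\Lambda)\le\sum_i\|b_i\|^2/12$.

*Proof.* For (a) and (b), see [16] and [13, Sec. 2]. In [13, Sec. 6], (c) is proved with $c_0$ controlled by the isotropic constant, which is bounded by [15].

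For (d), the product of the two Voronoi cells is a fundamental domain of $\Lambda$. The Voronoi cell has the least second moment among such domains, which gives the first bound. Iterate it for the lattice generated by the $b_i$, and note that adding lattice points can only reduce $q$. $\square$

For $\xi$ standard Gaussian on $\operatorname{span}\Lambda$, put $S(\Lambda)=\mathbb E\operatorname{Cov}(\xi\mid\xi\bmod\Lambda)$. Then $0\le S(\Lambda)\le I$.

**Lemma 3.** $\operatorname{tr}(I-S(\Lambda))\le q(\Lambda)$ and $\operatorname{tr}S(\Lambda)\le256\pi^2q(\Lambda^*)$.

*Proof.* Let $\Lambda$ have rank $n$. Write $\xi=\theta+\lambda$, with $\theta$ in the Voronoi cell and $\lambda\in\Lambda$. We use the classical device of bounding a discrete entropy by adding a dither. Let $\zeta$ be independent and uniform on the cell. With $h$ and $\mathsf H$ denoting differential and discrete entropy,
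$$\tfrac n2\log(2\pi e)=h(\theta)+\mathsf H(\lambda\mid\theta)\le\log\det\Lambda+\mathsf H(\lambda\mid\theta)=h(\xi+\zeta\mid\theta).$$
Moreover,
$$h(\xi+\zeta\mid\theta)\le h(\xi-\mathbb E[\xi\mid\theta]+\zeta)\le\tfrac n2\log\frac{2\pi e(\operatorname{tr}S+q)}{n}.$$
This proves the first bound.

For the second, estimating $\xi$ by $\theta$ gives $\operatorname{tr}S\le\mathbb E\|\lambda\|^2$. Since $\|\xi-\lambda\|\le\|\xi\|$, we have $\xi^{\mathrm T}\lambda\ge\|\lambda\|^2/2$. Therefore
$$\mathbb Ee^{\|\lambda\|^2/16}\le\sum_{b\in\Lambda}\mathbb Ee^{\xi^{\mathrm T}b/2-3\|b\|^2/16}=\sum_{b\in\Lambda}e^{-\|b\|^2/16}=:Z,$$
and Jensen's inequality gives $\operatorname{tr}S\le16\log Z$.

Let $\varphi(y)=\sum_{b\in\Lambda^*}e^{-16\pi^2\|b+y\|^2}$, and let $\zeta^*$ be uniform on the Voronoi cell of $\Lambda^*$. Poisson summation gives $\varphi(0)=Z\,\mathbb E\varphi(\zeta^*)$. The usual pairing of $b$ with $-b$ gives $\varphi(y)\ge e^{-16\pi^2\|y\|^2}\varphi(0)$. By Jensen's inequality again, $\log Z\le16\pi^2q(\Lambda^*)$. $\square$

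*Proof of Theorem 1.* Let $\Lambda=\mathcal I^{1/2}\mathbb Z^N$, so that $S=S(\Lambda)=\mathcal I^{1/2}M\mathcal I^{1/2}$. Let $\Lambda'$ be the member of the chain with rank $\#\{j:\nu_j\le1\}$. Then $2\log\det\Lambda'=f(1)$. Let $\Pi$ project onto its span, and put $\Lambda''=\Lambda/\Lambda'$.

The dual of $\Lambda''$ has a chain whose quotients are the duals of those of $\Lambda''$. Lemma 2 thus gives
$$q(\Lambda')\le c_0\sum_{\nu_j\le1}\nu_j,\qquad q\big((\Lambda'')^*\big)\le c_0\sum_{\nu_j>1}\nu_j^{-1}.$$

Since $\xi\bmod\Lambda'$ determines $\xi\bmod\Lambda$, we have $S\ge S':=S(\Lambda')\oplus0$. Since $\xi\bmod\Lambda$ determines $(I-\Pi)\xi\bmod\Lambda''$, we have $\operatorname{tr}((I-\Pi)S)\le\operatorname{tr}S(\Lambda'')$. Using $\operatorname{tr}(\Pi S)\le\operatorname{tr}\Pi$ and Lemma 3,
$$\|S-\Pi\|_*\le\operatorname{tr}(S-S')+\operatorname{tr}(\Pi-S')\le2\operatorname{tr}(\Pi-S')+\operatorname{tr}S(\Lambda'')\le256\pi^2c_0\Delta.\tag{4}$$

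Now let $\Gamma=\mathcal I^{1/2}U\mathbb Z^r$. The projector onto its span is $\Pi_U=\mathcal I^{1/2}C_U\mathcal I^{1/2}$. Let $r_-$ and $r_+$ be the ranks of $\Gamma\cap\Lambda'$ and $\Gamma+\Lambda'$. Both lattices give points on or above the envelope, so Lemma 2(a) yields
$$g(U)+f(1)\ge\sum_{j\le r_-}\log\nu_j+\sum_{j\le r_+}\log\nu_j=2f(1)+\sum_{r_-<j\le r_+}|\log\nu_j|.$$
Since $1\le|\log\nu|+\min\{\nu,1/\nu\}$, it follows that $r_+-r_-\le g(U)-f(1)+\Delta$. The matrix $\Pi-\Pi_U$ has norm at most $1$ and rank at most $r_+-r_-$. Together with (4), this proves (3). The last claim follows from Lemma 1. $\square$

Lemmas 2(d) and 3 also give a bound with an explicit constant.

**Corollary 1.** For every nonsingular $V\in\mathbb Z^{N\times N}$,
$$M\ge\big(1-\tfrac1{12}\operatorname{tr}(V^{\mathrm T}\mathcal IV)\big)\,\mathcal I^{-1}.$$

### B. Steady state

The minimization in Theorem 1 takes place in dimension $kp$. We next remove its dependence on $k$.

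Identify a finite input sequence with the polynomial $d(z)=\sum_jd_jz^j$. Set $z=e^{-i\omega}$, and let $\int$ denote the average over $\omega\in[-\pi,\pi]$. Let $T_k(J)$ be the block Toeplitz matrix of the form $\int d^*Jd$ on polynomials of degree below $k$. For continuous positive definite symbols $\Phi,\Psi$, the Szegő limit theorems [18] state that
$$\tfrac1k\log\det T_k(\Phi)\to\int\log\det\Phi,\qquad \tfrac1k\operatorname{tr}\big(T_k(\Phi)^{-1}T_k(\Psi)\big)\to\int\operatorname{tr}(\Phi^{-1}\Psi).\tag{5}$$

**Assumption 2.** There are $b>0$ and a continuous Hermitian $J(\omega)>0$ with real Fourier coefficients such that $\mathcal I_k\ge bI$ and $\|\mathcal I_k-T_k(J)\|_*=o(k)$.

**Remark 3.** For constant $F,G$, we have $\mathcal I_k=(I\otimes G)^{\mathrm T}W_k^{-1}(I\otimes G)$, where $W_k$ is the covariance of the differences $\hat x_j-F\hat x_{j-1}$ given $\hat x_0$. Suppose $W_k\asymp I$ and $\|W_k-T_k(\Psi)\|_*=o(k)$ for a continuous steady-state spectrum $\Psi>0$. Then Assumption 2 holds with $J=G^{\mathrm T}\Psi^{-1}G$.

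For $U\in\mathbb Z[z]^{p\times r}$ of rank $r$ over $\mathbb Q(z)$, with $0\le r\le p$, put
$$\bar g(U)=\int\log\det(U^*JU).$$
By Jensen's formula, $\int\log|a|\ge0$ for every nonzero $a\in\mathbb Z[z]$. Applied to a minor of $U$, this shows that $\bar g$ is bounded below. Define $\bar\nu_1,\dots,\bar\nu_p$, $\bar f$ and $\bar\Delta$ from $\bar g$ as before, with infima in place of minima. Call $U$ *regular* if it has full column rank on the unit circle.

**Theorem 2.** Under Assumptions 1 and 2, $\bar g$ has a regular minimizer over all $0\le r\le p$. For every such minimizer $U$,
$$\limsup_{k\to\infty}\Big|\bar{\mathcal R}_k-\int\operatorname{tr}\big(U(U^*JU)^{-1}U^*\big)\Big|\le\frac cb\sum_{j=1}^p\min\{\bar\nu_j,1/\bar\nu_j\}.$$

The main step is that the densest sublattices are, up to boundary effects, generated by time shifts of at most $p$ integer sequences.

**Lemma 4.** Let $f_k$ be the function (2) for $T_k(J)$. For each $t>0$, $f_k(t)/k\to\bar f(t)$, and $\bar f(t)$ is attained by a regular matrix.

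*Proof.* **1) Bases.** Let $E\subset\mathbb Q(z)^p$ be a subspace. The module $E\cap\mathbb Z[z]^p$ is the kernel of a map between finitely generated free modules. Since $\mathbb Z[z]$ has global dimension two, this module is projective. By Seshadri's theorem [19], finitely generated projective $\mathbb Z[z]$-modules are free. Let $U_E$ be a basis.

Over $\mathbb Q[z]$, the matrix $U_E$ is a basis of $E\cap\mathbb Q[z]^p$, which is a direct summand. Hence $U_E$ has a left inverse over $\mathbb Q[z]$, and so it is regular. Any $U$ with span $E$ equals $U_ED$ for an integer polynomial matrix $D$. Thus
$$\bar g(U)=\bar g(U_E)+2\int\log|\det D|\ge\bar g(U_E).$$

**2) Upper bound.** Let $U$ be regular, of degree $\delta$. Let $U_k$ be the integer matrix of multiplication by $U$ on polynomials of degree below $k-\delta$. Then
$$U_k^{\mathrm T}T_k(J)U_k=T_{k-\delta}(U^*JU),\qquad U_k^{\mathrm T}U_k=T_{k-\delta}(U^*U).\tag{6}$$
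By (5) and step 1, $\limsup f_k(t)/k\le\bar f(t)$.

**3) Lower bound.** Give $\mathbb Z[z]^p$ the squared norm $\int d^*Jd/t$, for which multiplication by $z$ is an isometry. Let $\mathcal P_k$ be the lattice of polynomials of degree below $k$. Then $f_k(t)$ is the minimum of $2\log\det\Gamma$ over sublattices $\Gamma\subset\mathcal P_k$. By Lemma 2(a), sums of minimizers are minimizers, so there is a largest one, $\Gamma_k$.

If $j+l\le k$, minimality of $\Gamma_l$ gives $\det(z^j\Gamma_l\cap\Gamma_k)\ge\det(z^j\Gamma_l)$. Lemma 2(a) then gives $\det(z^j\Gamma_l+\Gamma_k)\le\det\Gamma_k$. Hence
$$z^j\Gamma_l\subset\Gamma_k.\tag{7}$$

Let $E$ be the $\mathbb Q(z)$-span of all the $\Gamma_k$, and let $r=\dim E$. By (7), some $\Gamma_l$ spans $E$, and $\operatorname{rank}\Gamma_k\ge r(k-l+1)$. On the other hand, if $\delta'$ is the degree of the left inverse of $U_E$, then
$$\Gamma_k\subset\Omega_k:=\{U_Ea:\ a\in\mathbb Z[z]^r,\ \deg a<k+\delta'\}.$$
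The two ranks differ by $O(1)$. The generators of $\Omega_k$ are shifted columns of $U_E$, so their norms are bounded. Adjoining $O(1)$ of them to $\Gamma_k$ gives a sublattice of finite index in $\Omega_k$. Consequently,
$$f_k(t)\ge2\log\det\Omega_k-O(1)=k\,[\bar g(U_E)-r\log t]+o(k).$$
Together with step 2, this proves both claims. $\square$

*Proof of Theorem 2.* Lemma 4 with $t=1$ gives the minimizer.

On the segment $X_s=(1-s)T_k(J)+s\mathcal I_k$, the inverses are uniformly bounded, and $C_V\le X_s^{-1}$ for every $V$. The derivatives of $g(V)$ and $\operatorname{tr}C_V$ along it are $\operatorname{tr}(C_V\dot X_s)$ and $-\operatorname{tr}(C_V^2\dot X_s)$. So both quantities change by $o(k)$, uniformly in $V$. The limit in Lemma 4 therefore also holds for $\mathcal I_k$.

By (2), $s\mapsto f(e^s)$ is concave, with derivative $-\#\{j:\log\nu_j<s\}$ away from its corners. Pointwise convergence of concave functions implies convergence of their derivatives wherever the limit is differentiable. Hence the counting measure of the levels of $\mathcal I_k$, divided by $k$, converges weakly to that of the $\bar\nu_j$. In particular, $\Delta/k\to\bar\Delta$.

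Finally, (5) and (6) give $g(U_k)-f(1)=o(k)$ and $\operatorname{tr}C_{U_k}/k\to\int\operatorname{tr}(U(U^*JU)^{-1}U^*)$. Apply (3) to $U_k$. $\square$

**Remark 4.** For $p=1$, the only level is $\exp\int\log J$. The average CRLB is the arithmetic mean of $1/J$, but the remainder is governed by its geometric mean. This agrees with the prediction-error criterion of [9]. Section V-B shows that for $p\ge2$ the size of the prediction error no longer decides the outcome.

## IV. Privacy threshold of the low-complexity algorithm

Algorithm 1 of [1] uses independent $\alpha_k\sim\mathcal N(0,\Sigma_k)$ with $\Sigma_k\ge\sigma I$. It enforces $\operatorname{tr}\mathrm{PCRLB}(d_{k-1})\ge\gamma$. The PCRLB is the bound computed from the last $m$ releases when the inputs before $d_{k-m}$ are known.

### A. Exact threshold

We consider $p$ coupled rooms with one accurate sensor each.

**Assumption 3.** The system has $n_x=n_y=p\ge2$, $H=I$, a constant $F$ with $\|F\|<1$, and a constant invertible $G$. Its noise covariances are $\varepsilon^2\bar Q$ and $\varepsilon^2\bar R$, with fixed $\bar Q,\bar R>0$. The algorithm starts from $\hat x_0^{\rm umv}=y_0$ and $\Sigma_0=\sigma I$. It uses $0<\sigma\le\varepsilon^2$ and $\gamma=\varepsilon^{-2\kappa}$, with fixed $\kappa>0$.

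**Theorem 3.** Let $m\ge2$ and $\kappa_m=p-1-p/m$. Under Assumption 3, the following hold for Lebesgue-almost every $(F,G)$ as $\varepsilon\to0$.

(i) If $\kappa<\kappa_m$, there are $a>0$ and an estimator of $d_{k-1}$ from the last $m$ releases whose error probability and MSE are at most $\exp(-\varepsilon^{-a})$. This holds for all integer inputs and all $k>m$.

(ii) If $\kappa>\kappa_m$, then $\mathcal R_k^{(m)}/\gamma\to1$, uniformly in $k>m$.

(iii) If $\kappa>p-1$, then $\bar{\mathcal R}_k/\gamma\to1$, uniformly in $k\ge1$.

We first compute the noise. The gain of [4] satisfies $KHG=G$, so $\hat x_k^{\rm umv}=y_k$. The $m$ releases and the $m$ unknown inputs have equal dimension. The PCRLB is therefore the covariance of the unique linear unbiased estimate
$$\check d_{k-1}=G^{-1}(\hat x_k-F\hat x_{k-1})=d_{k-1}+\eta_{k-1},$$
where
$$\eta_{k-1}=G^{-1}\big(w_{k-1}+v_k+\alpha_k-F(v_{k-1}+\alpha_{k-1})\big).\tag{8}$$
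In particular, it does not depend on $m$.

For almost every $G$, the least singular value is simple. Let $u$ be its unit right singular vector, and put $A=G^{-1}FG$. Then $\|Au\|\le\|F\|<1$. For small $\varepsilon$, minimizing $\operatorname{tr}\Sigma_k$ gives
$$\Sigma_k=\sigma I+s_k\,Guu^{\mathrm T}G^{\mathrm T},\qquad s_k+\|Au\|^2s_{k-1}=\gamma-\gamma_0,\qquad s_0=0.\tag{9}$$
Here $\gamma_0=O(\varepsilon^2)$ is the contribution of $w$, $v$ and the floor. Thus $s_k\asymp\gamma$ and $\mathbb E\|\eta_{k-1}\|^2=\gamma$ for all $k\ge1$.

A window of $m$ releases yields $m-1$ consecutive estimates $\check d_j$, of total dimension $N=(m-1)p$. Their large noise lies in
$$\mathcal V=\{\beta^+\otimes u-\beta^-\otimes Au:\ \beta\in\mathbb R^m\},$$
where $\beta^+$ and $\beta^-$ omit the first and the last entry of $\beta$, respectively. Almost always $u$ and $Au$ are independent, and then $\dim\mathcal V=m$. The next lemma shows that integer points approach $\mathcal V$ no faster than they approach a random subspace.

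**Lemma 5.** Suppose $N>m$. For almost every $(F,G)$ and every $\tau>m/(N-m)$,
$$\inf_{0\ne n\in\mathbb Z^N}\|n\|^\tau\operatorname{dist}(n,\mathcal V)>0 .$$

*Proof.* We use the following result [20, Cor. 1.6]. Let $\mathcal M$ be a connected analytic manifold of $(N-m)\times N$ matrices. Suppose that for every subspace $W\subset\mathbb R^N$, some $X\in\mathcal M$ satisfies $\dim(W\cap\ker X)\le(m/N)\dim W$. Then almost every $X\in\mathcal M$ satisfies $\inf_{n\ne0}\|n\|^\tau\|Xn\|>0$ for all $\tau>m/(N-m)$.

Let $\mathcal V_0$ be $\mathcal V$ with $(u,Au)$ replaced by the coordinate vectors $(e_1,e_2)$, and let $\ker X_0=\mathcal V_0$. Take $\mathcal M=\{X_0(I\otimes T^{-1})\}$, with $T$ in either component of $GL_p(\mathbb R)$. This is a connected open subset of a linear space, and the kernels are $(I\otimes T)\mathcal V_0$.

We check the hypothesis by the submodularity method of [20]. Put
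$$\chi(W)=\min_T\dim\big(W\cap(I\otimes T)\mathcal V_0\big).$$
The minimum is attained on a nonempty Zariski-open set of $T$. Choosing $T$ generic for four subspaces at once gives
$$\chi(W+W')+\chi(W\cap W')\ge\chi(W)+\chi(W').$$
Hence the maximizers of $\chi(W)/\dim W$ are closed under sums. The largest one is invariant under $I\otimes GL_p(\mathbb R)$, so it equals $E\otimes\mathbb R^p$ for some $E\subset\mathbb R^{m-1}$. For this subspace, $\chi=\dim\mathcal B$, where $\mathcal B=\{\beta:\beta^+,\beta^-\in E\}$.

The maximal ratio is at least $m/N>1/p$, so $\dim\mathcal B>\dim E$. Since $\mathcal B\subset\mathbb R\times E$, this forces $\mathcal B=\mathbb R\times E$. Thus $E$ contains the first coordinate vector and is invariant under the right shift. Hence $E=\mathbb R^{m-1}$, and the maximal ratio is $m/N$.

The conclusion therefore holds for almost every pair in place of $(u,Au)$. It is unaffected by a common scaling of the pair. For Gaussian $G$ the line $\mathbb Ru$ is uniformly distributed, and for fixed $G$ the linear map $F\mapsto Au$ is onto. Fubini's theorem gives the claim. $\square$

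*Proof of Theorem 3.* Let $C$ be the covariance of the $m-1$ estimates in the window, and let $\Pi$ project onto $\mathcal V$. By (8) and (9), $C\asymp\gamma\Pi+\varepsilon^2(I-\Pi)$, uniformly in $k>m$. Put $\Lambda=C^{-1/2}\mathbb Z^N$ and $\rho=m(\kappa-\kappa_m)/N$. Since $\kappa_m=(N-m)/m$, we have $\det\Lambda\asymp\varepsilon^{N\rho}$.

For integer $n\ne0$, a weighted geometric mean and Lemma 5 give
$$\|C^{-1/2}n\|\asymp\max\{\varepsilon^\kappa\|n\|,\ \varepsilon^{-1}\operatorname{dist}(n,\mathcal V)\}\ge c_\tau\,\varepsilon^{(\kappa\tau-1)/(1+\tau)} .$$
The exponent tends to $\rho$ as $\tau\downarrow m/(N-m)$. By Minkowski's second theorem, the successive minima of $\Lambda$ therefore satisfy
$$\ell_i=\varepsilon^{\rho+o(1)},\qquad i=1,\dots,N.\tag{10}$$
If $N=m$, then $C\asymp\gamma I$ and (10) is immediate.

(i) Here $\rho<0$. Let the adversary minimize $\|C^{-1/2}(\check d-n)\|$ over $n\in\mathbb Z^N$, and put $\xi=C^{-1/2}(\check d-d)$. The result is correct unless $\|\xi\|\ge\ell_1/2$. Its error never exceeds $2\|C\|^{1/2}\|\xi\|$. The Gaussian tail bound and (10) give both claims.

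(ii) The estimate $\check d_{k-1}$ shows that $\mathcal R_k^{(m)}\le\gamma$. For the lower bound, put $k'=k-m+1\ge2$. The window is equivalent to the pair $(\check d,G^{-1}\hat x_{k'})$. Its mean is $(d,\mu)$, where $d=(d_{k'},\dots,d_{k-1})$ and
$$\mu=\text{const}+d_{k'-1}+Ad_{k'-2}+\cdots.$$
By Kronecker's theorem, the possible values of $\mu$ are dense for almost every $A$. By Fatou's lemma, the risk of any estimator is lower semicontinuous in $\mu$. Its supremum is thus unchanged if $\mu$ ranges over $\mathbb R^p$.

Averaging over $\mu\sim\mathcal N(0,tI)$ gives a Gaussian model for $d$, whose information tends to $C^{-1}$ as $t\to\infty$. Apply Lemma 1 and Corollary 1, with the columns of $C^{-1/2}V$ attaining the successive minima. Letting $t\to\infty$ yields
$$\mathcal R_k^{(m)}\ge(1-N\ell_N^2/12)\,\gamma .$$
Since $\rho>0$, (10) proves the claim.

(iii) The matrix $\mathcal I_k^{-1}$ is the covariance of $(\eta_0,\dots,\eta_{k-1})$ given $\hat x_0$. It is block tridiagonal, with norm at most $3\gamma$ and trace $k\gamma-O(\varepsilon^2)$.

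Consider the chain of sublattices of inputs that vanish before time $j$. Its quotients have Gram matrices $\operatorname{Cov}(\eta_j\mid\hat x_0,\eta_0,\dots,\eta_{j-1})^{-1}$. Since $w_j$ and $\alpha_{j+1}$ are independent of the conditioning variables, these matrices are at most a constant times $(\gamma uu^{\mathrm T}+\varepsilon^2I)^{-1}$.

By the Borel–Cantelli lemma, almost every line $\mathbb Ru$ satisfies the conclusion of Lemma 5 with $(N,m)$ replaced by $(p,1)$. For $\kappa>p-1$, the argument for (10) then gives $p$ independent vectors of length $o(1)$ in every quotient. Lemmas 2(d) and 3 give $\operatorname{tr}(\mathcal I_k^{-1}-M)\le3\gamma k\cdot o(1)$, uniformly in $k$. $\square$

**Remark 5.** In this model the CRLB is the same for every $m\ge2$, yet each additional stored estimate raises the threshold. By (i) and (iii), the limit $p-1$ is the threshold for the long-run average error under unlimited memory.

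### B. Restoring the guarantee

The floor $\sigma$ is introduced in [1] for numerical reasons. It can also protect integer inputs. Following [1], let $\tilde L_k$ map $(d_{k-m},\dots,d_{k-1})$ to their contribution to the mean of the last $m$ releases. This matrix depends only on the $F_j$ and $G_j$.

**Proposition 1.** Under Assumption 1 alone, Algorithm 1 of [1] satisfies
$$\mathcal R_k^{(m)}\ge\Big(1-\frac{\|\tilde L_k\|_F^2}{12\sigma}\Big)\gamma,\qquad k\ge m .$$

*Proof.* We may assume that the factor is positive. Fixing the older inputs can only reduce the supremum. The covariance of the window is at least $\sigma I$, so the information on the remaining inputs is at most $\tilde L_k^{\mathrm T}\tilde L_k/\sigma$. The last diagonal block of its inverse is the PCRLB. Apply Lemma 1 and Corollary 1 with $V=I$. $\square$

Thus a floor independent of $\gamma$ secures any fixed fraction of the guarantee. For the system in Assumption 3, (9) shows that it adds at most $p\sigma$ to the state MSE.

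## V. Examples

### A. Practical case: One room

The occupancy example of [1] has $F=0.75$, $G=1.75$, $Q=0.1$, $R=0.05$, $m=2$ and $\gamma=0.5$. With the older inputs fixed, the inverse information for $(d_{k-2},d_{k-1})$ tends to approximately
$$\begin{pmatrix}0.374&-0.224\\-0.224&0.500\end{pmatrix}.$$
This is the Gram matrix of $\Lambda^*$.

In two dimensions we can use the Fourier expansion of [12] directly. Relative to the uniform law, $\theta=\xi\bmod\Lambda$ has a density $\varphi$ with Fourier coefficients $e^{-2\pi^2\|y\|^2}$, $y\in\Lambda^*$. Also $\mathbb E[\xi\mid\theta]=-\nabla\log\varphi(\theta)$. Parseval's identity gives
$$\operatorname{tr}(I-S)\le\frac{4\pi^2\sum_y\|y\|^2e^{-4\pi^2\|y\|^2}}{1-\sum_{y\ne0}e^{-2\pi^2\|y\|^2}}<2\cdot10^{-5}.$$
Hence $\mathcal R_k^{(2)}\ge0.4999$ for large $k$. The single-room example of [1] keeps its guarantee, unlike the two rooms of Example 1.

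### B. Analytical case: A delayed coupling

Let $\mathcal I_k=T_k(J)$, where $J^{-1}=\varepsilon^{-1}hh^*+\varepsilon^2I$, $h=(1,az)^{\mathrm T}$ and $\varepsilon\to0$. The noise on the first input reappears on the second one step later. For every fixed $a$, the one-step prediction covariance is diagonal, with entries of orders $\varepsilon^{-1}$ and $\varepsilon^2$.

For $a=1/2$, the minimizer in Theorem 2 is $U=(2,z)^{\mathrm T}$. The levels have orders $\varepsilon$ and $\varepsilon^{-2}$, so a fraction $1-O(\varepsilon)$ of the CRLB survives.

For $a=(\sqrt5-1)/2$, shift the second input by one step, which makes $J$ constant. Since $a$ is badly approximable, both levels have order $\varepsilon^{-1/2}$. The minimizer has no columns, and the surviving fraction is $O(\varepsilon^{1/2})$.

## VI. Conclusion

For integer inputs, a Gaussian mechanism retains the CRLB constrained to a determinant-minimizing sublattice, up to the remainder in Theorem 1. In nonsingular steady state, this sublattice is described by one integer polynomial matrix. For the algorithm of [1] on generic square systems with small background noise, protection begins at the exponent $p-1-p/m$, and a constant noise floor removes this weakness.

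Theorems 1 and 2 say little when many levels are of order one, and their constant is not optimized. That range, the boundary case $\kappa=\kappa_m$, and the threshold for non-square systems remain open.
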